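# THE ROOTS OF THE BOX-CONSTRAINED DIFFERENTIABLE PENALTY EQUATIONS: SUBCUBE PARTITIONS AND SHARP PENALTY THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The box-constrained differentiable penalty equations of Tian, Hu and Yang can have many roots, even when the complementarity problem has only one solution. We determine which families of active sets these roots can have. For a continuous uniform $P$-function, the roots label a partition of $\{0,1\}^n$ into subcubes. Every such partition arises from a smooth strongly monotone function, and exactly the acyclic ones arise from gradients of strongly convex functions. Our main result is a sharp threshold that does not depend on the dimension. Let $\rho$ be the penalty parameter, $p\ge1$ the power, $\alpha$ the uniform $P$-modulus in the maximum norm, and $R$ a bound on the components of the roots. If $\rho^pR^{p-1}<\kappa_p\alpha$, exactly the partitions given by decision trees occur. If $\rho^pR^{p-1}>\kappa_p\alpha$, all subcube partitions occur. Here $\kappa_1=3+2\sqrt2$, and $\kappa_p=4p^p/(p-1)^{p-1}$ for $p\ge3/2$. For $p=1$ and $\mu$-strongly monotone functions, only decision trees occur when $\rho/\mu<4\sqrt n/(\sqrt n-1)^2$. Linear problems show that this bound is exact for every prime $n\equiv3\pmod4$.

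**Key words.** nonlinear complementarity problem, differentiable penalty method, uniform $P$-function, active set, subcube partition, decision tree

**AMS subject classifications.** 90C33, 65K15, 47H05

## 1. Introduction

Given a continuous function $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem NCP$(F)$ asks for a vector $x$ such that
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1.1}$$
We write $\mathcal J=\{1,\dots,n\}$ and $[t]_+=\max\{t,0\}$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\mathbf 1$ is the vector of ones. For the general theory of (1.1), see [2].

The power penalty method [6, 15] replaces (1.1) by an equation whose solution converges rapidly as the penalty parameter tends to zero. For powers $p>1$ that equation is not Lipschitz continuous. Tian, Hu and Yang [13] therefore proposed the box-constrained system
$$\rho x_iF_i(x)+[-F_i(x)]_+^{1+1/p}=0\quad(i\in\mathcal J),\qquad x\ge0,\tag{1.2}$$
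where $\rho>0$ and $p\ge1$. It is differentiable whenever $F$ is. Their formulation uses nonpositive variables, and (1.2) is obtained by replacing $x$ with $-x$ and $F(x)$ with $-F(-x)$. An unconstrained relative was studied in [14]. We call the solutions of (1.2) *roots*.

Differentiability is gained at the cost of uniqueness. For a uniform $P$-function, the power penalty equation has exactly one solution [13, Proposition 2.13]. The solution $x^*$ of (1.1) is always a root of (1.2), and all roots tend to $x^*$ as $\rho\to0$ [13, Proposition 2.14 and Theorem 2.17]. However, there can be two roots already for $n=1$ [13, Example 2.4]. A solver may return any root, so it is natural to ask what replaces uniqueness. How many roots are there? How are their active sets related? How small must $\rho$ be before they all agree on even one positive component of $x^*$?

In this paper, we answer these questions and construct examples showing that the answers cannot be improved. To each root we attach a word that records which components are zero and which constraints $F_i\ge0$ are violated. Our results are as follows.

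1. For a uniform $P$-function, these words partition $\{0,1\}^n$ into subcubes. Nothing more can be said about them, even for smooth strongly monotone functions. For gradients of strongly convex functions there is exactly one further restriction, acyclicity (Theorems 2.4 and 2.7).

2. Suppose that $F$ has uniform $P$-modulus $\alpha$ in the maximum norm and that the roots lie in $[0,R]^n$. As $\rho^pR^{p-1}/\alpha$ crosses an explicit constant $\kappa_p$, the class of possible partitions jumps from the decision trees to all subcube partitions (Theorem 3.6). For example, let $p=1$ and $x^*\ne0$. Then the roots have a common positive component if $\rho<(3+2\sqrt2)\alpha$, and for $n\ge3$ no larger constant works.

3. For strongly monotone functions with Euclidean modulus $\mu$ and $p=1$, the threshold up to which only decision trees occur is $\rho/\mu=(4+o(1))/\sqrt n$. We find its exact value for every prime $n\equiv3\pmod4$ (Theorem 4.1).

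No strict complementarity is assumed in any of these results.

The combinatorial objects that appear here are well known. Subcube partitions are studied in [3], and they are compared with decision trees in [5]. They also describe nondegenerate violator spaces [1], and acyclicity is what distinguishes LP-type problems among violator spaces [4]. Stickney and Watson [12] encoded a $P$-matrix problem by a different structure, an orientation of the cube of complementary bases. To our knowledge, the relation of subcube partitions to (1.2), the realization theorems and the thresholds have not appeared in the literature.

Section 2 establishes the partition property and its converses. Section 3 proves the threshold theorem for uniform $P$-functions, and Section 4 treats strongly monotone functions.

## 2. Patterns of Roots

Throughout, $p\ge1$ and $\rho>0$ are fixed, and
$$g(t):=(\rho[t]_+)^p.$$

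### 2.1. Uniform $P$-Functions and Subcube Partitions

We begin with the classes of functions to be considered.

**Definition 2.1.** A function $F:\mathbb R^n\to\mathbb R^n$ is

- a *uniform $P$-function with modulus* $\alpha>0$ if, for all $x,z$,
$$\max_{i\in\mathcal J}\,(x_i-z_i)(F_i(x)-F_i(z))\ge\alpha\|x-z\|_\infty^2;\tag{2.1}$$
- *$\mu$-strongly monotone*, where $\mu>0$, if $(x-z)^T(F(x)-F(z))\ge\mu\|x-z\|^2$ for all $x,z$.

A strongly monotone function is a uniform $P$-function. For affine $F$, the best $\alpha$ in (2.1) is the constant of Mathias and Pang [8]. Using the Euclidean norm in (2.1) changes the modulus but not the class of functions.

**Remark 2.1.** The hypothesis of [13] is (2.1) with right-hand side $\alpha\|x-z\|^\xi$, for some $\xi\in(1,2]$. Apply it to $N$ equal consecutive pieces of the segment from $0$ to the first unit vector $e_1$. Summing gives $F_1(e_1)-F_1(0)\ge\alpha N^{2-\xi}$ for every $N$, so $\xi=2$. Hence the uniform $\xi$-$P$-functions of [13] are exactly the uniform $P$-functions.

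We use two classical existence results.

**Proposition 2.2** ([2, Proposition 3.5.10 and Corollary 2.2.5]).

(a) *If $F$ is a continuous uniform $P$-function, then NCP$(F)$ has exactly one solution.*

(b) *If $B\subset\mathbb R^n$ is a nonempty compact box and $H:B\to\mathbb R^n$ is continuous, then some $z\in B$ satisfies $(x_i-z_i)H_i(z)\ge0$ for all $x\in B$ and all $i\in\mathcal J$.*

A word $w\in\{0,1,*\}^n$ represents the subcube
$$[w]:=\{b\in\{0,1\}^n\mid b_i=w_i\text{ whenever }w_i\ne*\}.$$
The index $i$ is *fixed* in $w$ if $w_i\ne*$, and *free* otherwise. Two subcubes are disjoint exactly when their words *conflict*, that is, when one has $0$ and the other has $1$ at some index.

**Definition 2.3.** A set $W$ of words is a *subcube partition* if the sets $[w]$, $w\in W$, partition $\{0,1\}^n$. Such a partition is

- a *tree partition* if it can be obtained from $\{**\cdots*\}$ by repeatedly choosing a word and one of its free indices, and replacing the word by the two words with $0$ and $1$ at that index;
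- *acyclic* if the following directed graph on $W$ has no directed cycle: there is an arc $w\to w'$ when $w\ne w'$ and no index has $w_i=1$ and $w'_i=0$.

Thus a tree partition is the set of leaves of a decision tree. An arc $w\to w'$ means that $b\le b'$ for some $b\in[w]$ and $b'\in[w']$. Tree partitions are acyclic, because no arc leads from the $1$-side of a node to its $0$-side. The next example shows that the three classes differ.

**Example 2.1.** Consider the subcube partitions
$$W_1=\{000,\ 111,\ 01*,\ 1{*}0,\ {*}01\},\qquad W_2=\{0{*}0,\ 100,\ {*}01,\ 011,\ 11*\}.$$
Neither is a tree partition, since every index is free in some word. The first contains the cycle $01*\to1{*}0\to{*}01\to01*$. The second is acyclic, since all its arcs respect the displayed order.

### 2.2. The Partition Property

A vector $x\ge0$ is a root exactly when each index $i$ satisfies one of the following three conditions. They define the *pattern* $w=w(x)$ of the root:
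$$w_i=\begin{cases}*&\text{if }x_i=0\text{ and }F_i(x)\ge0,\\0&\text{if }x_i>0\text{ and }F_i(x)=0,\\1&\text{if }x_i>0\text{ and }F_i(x)=-g(x_i).\end{cases}\tag{2.2}$$
Let $\mathcal W(F)$ be the set of patterns of all roots. For $b\in\{0,1\}^n$, define $F^b$ by
$$F_i^b(x):=F_i(x)+b_ig(x_i).$$

**Theorem 2.4.** *Let $F$ be a continuous uniform $P$-function. Then distinct roots have distinct patterns, and $\mathcal W(F)$ is a subcube partition.*

*Proof.* Since $g$ is nondecreasing, each $F^b$ is a uniform $P$-function. Hence NCP$(F^b)$ has a unique solution $x^b$. By (2.2), a vector $x$ solves NCP$(F^b)$ if and only if it is a root with $b\in[w(x)]$. Every $b$ therefore lies in the subcube of exactly one root. ∎

**Corollary 2.5.** *Let $F$ be a continuous uniform $P$-function, and let $k(x)$ denote the number of positive components of $x$. Then*
$$\sum_{x\text{ a root}}2^{-k(x)}=1.$$
*The number of roots lies between $k(x^*)+1$ and $2^n$. The root is unique if and only if $x^*=0$.*

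*Proof.* The subcube of $x$ has $2^{n-k(x)}$ elements. This gives the identity and the upper bound, and also the last assertion, because $x^*$ is a root.

The subcube of $x^*$ contains $0$ but none of the unit vectors $e_i$ with $x_i^*>0$. A subcube containing two distinct unit vectors contains $0$. So these $k(x^*)$ unit vectors belong to $k(x^*)$ further roots. ∎

**Remark 2.2.** Suppose that a continuous uniform $P$-function has a root with pattern $w$ for every word $w$ of a subcube partition $W$. By Theorem 2.4 it has no other root, and $\mathcal W(F)=W$. We use this in our constructions without further mention.

**Example 2.2.** Let $n=3$, $p=1$, $\rho=10$, and $F_i(x)=2x_i+3x_{i+1}-1$, with indices taken modulo $3$. This function is $\frac12$-strongly monotone. Its roots are $x^*=\frac15\mathbf 1$, the vector $\frac1{15}\mathbf 1$, and the three cyclic shifts of $(\frac38,\frac1{12},0)$. Thus $\mathcal W(F)=W_1$. Every component of $x^*$ is positive, yet every component vanishes at some root.

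### 2.3. Realizable Patterns

We now prove the converse of Theorem 2.4, starting from a standard interpolation lemma.

**Lemma 2.6.** *Equip $\mathbb R^n$ with the Euclidean or the maximum norm. A map from a finite subset of $\mathbb R^n$ to $\mathbb R^n$ with Lipschitz constant less than $L$ has an $L$-Lipschitz extension to $\mathbb R^n$ of class $C^\infty$.*

*Proof.* Extend the map by constants to small balls around the given points, keeping the Lipschitz constant at most $L$. This map has an $L$-Lipschitz extension to $\mathbb R^n$. For the Euclidean norm this is Kirszbraun's theorem [7], and for the maximum norm it is McShane's theorem [9] applied to each component. Convolve the extension with a mollifier whose radius is smaller than that of the balls. ∎

**Theorem 2.7.** *Let $W$ be a subcube partition of $\{0,1\}^n$.*

(a) *There is a strongly monotone $C^\infty$ function $F$ with $\mathcal W(F)=W$.*

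(b) *There is a differentiable strongly convex function $f$ with $\mathcal W(\nabla f)=W$ if and only if $W$ is acyclic. In that case $f$ can be chosen of class $C^\infty$.*

*Proof.* Put $m=|W|$ and fix $0<a<1/((n+1)m)$. For $w\in W$, define
$$(x_i^w,y_i^w)=(1,0),\quad(a,-g(a)),\quad(0,0)\qquad\text{for }w_i=0,\ 1,\ *,$$
respectively. If $F(x^w)=y^w$, then $x^w$ is a root with pattern $w$.

(a) Let $w\ne w'$. An index of conflict contributes $(1-a)g(a)$ to $(x^w-x^{w'})^T(y^w-y^{w'})$, and every other index contributes at least $-ag(a)$. The inner product is therefore at least $(1-na)g(a)>0$.

It follows that, for small $\tau>0$, the map $x^w\mapsto x^w-\tau y^w$ has Lipschitz constant less than some $L<1$. Let $T$ be its extension from Lemma 2.6. Then $F(x)=(x-T(x))/\tau$ is strongly monotone and satisfies $F(x^w)=y^w$.

(b) Suppose first that $\mathcal W(\nabla f)=W$. The root $x^b$ is the unique minimizer over $x\ge0$ of
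$$f_b(x):=f(x)+\sum_ib_i\int_0^{x_i}g(t)\,dt.$$
The minimum value $v(b)$ is constant on each $[w]$, since $x^b$ is constant there and vanishes at the free indices. If $b\le b'$ lie in different subcubes of $W$, then
$$v(b)<f_b(x^{b'})\le f_{b'}(x^{b'})=v(b').$$
Hence $v$ increases strictly along arcs, and $W$ is acyclic.

Conversely, let $W$ be acyclic. Choose a bijection $r:W\to\{1,\dots,m\}$ that increases along arcs, and put $c_w=(n+1)a\,g(a)\,r(w)$. We claim that
$$c_{w'}-c_w>(y^w)^T(x^{w'}-x^w)\qquad(w\ne w').\tag{2.3}$$
If $w\to w'$, the left side is at least $(n+1)ag(a)$ and the right side is at most $nag(a)$. Otherwise some index has $w_i=1$ and $w_i'=0$, so the right side is at most $((n+1)a-1)g(a)$. The left side is at least $-(m-1)(n+1)ag(a)$, which is larger by the choice of $a$. This proves (2.3).

For $\mu>0$, consider the strongly convex function
$$\max_{w\in W}\Big\{c_w+(y^w)^T(x-x^w)+\frac\mu2\|x-x^w\|^2\Big\}.$$
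By (2.3), if $\mu$ is small, only the term indexed by $w$ is active near $x^w$. Convolution with an even mollifier of small radius gives a strongly convex $C^\infty$ function $f$ with $\nabla f(x^w)=y^w$. ∎

## 3. A Sharp Threshold for Uniform $P$-Functions

Theorem 2.7 allows the modulus of $F$ to be small in comparison with $\rho$. In this section the modulus is prescribed. For a number $R>0$ bounding the components of the roots, put
$$K:=\rho^pR^{p-1}.$$
When $p=1$, we have $K=\rho$ and $R$ plays no role. The threshold for $K/\alpha$ will be
$$\kappa_p:=\min\left\{\frac{u^2}{a^p}\Big(\frac1{1-u}+\frac1{u-a}\Big)\ \middle|\ \frac12\le u<1,\ 0<a<u\right\}.\tag{3.1}$$
The minimum is attained, because the expression tends to infinity as $u\to1$, $a\to0$ or $u-a\to0$.

**Proposition 3.1.** *We have $\kappa_1=3+2\sqrt2$, and $\kappa_p=4p^p/(p-1)^{p-1}$ for $p\ge3/2$.*

*Proof.* With $v=1/u\le2$, the expression in (3.1) equals
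$$\frac{1-a}{a^p(v-1)(1-av)}.$$
The quadratic in the denominator is largest at $v=(1+a)/(2a)$, which is admissible exactly when $a\ge1/3$. The minimum over $u$ is therefore
$$\frac4{(1-a)a^{p-1}}\quad\text{if }a\ge\tfrac13,\qquad\qquad\frac{1-a}{(1-2a)a^p}\quad\text{if }a\le\tfrac13,$$
and the first expression is a lower bound for every $a$.

For $p\ge3/2$, the first expression is minimized at $a=1-1/p\ge1/3$, which gives the stated value. For $p=1$, it is at least $6$ when $a\ge1/3$. The second expression is then $1/a+1/(1-2a)$, whose minimum $3+2\sqrt2<6$ is attained at $a=1-1/\sqrt2<1/3$. ∎

### 3.1. Below the Threshold

We first describe the obstruction to being a tree partition.

**Lemma 3.2.** *Let $F$ be a continuous uniform $P$-function for which $\mathcal W(F)$ is not a tree partition. Then there are a set $J\subsetneq\mathcal J$, numbers $b_i\in\{0,1\}$ for $i\in J$, and a set $\mathcal X$ of at least two roots, such that:*

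(a) *the subcubes of the roots in $\mathcal X$ partition the face $\{b'\mid b_i'=b_i\text{ for }i\in J\}$, and in particular $F_i(x)=-b_ig(x_i)$ for $x\in\mathcal X$ and $i\in J$;*

(b) *for each $j\notin J$, some $x\in\mathcal X$ has $x_j=0$;*

(c) *some $x\in\mathcal X$ has a positive component outside $J$.*

*Proof.* Start with the whole cube. Whenever a current face has a free index that is fixed in every subcube of $\mathcal W(F)$ contained in that face, split the face along this index. Both halves are again unions of subcubes of $\mathcal W(F)$.

Since $\mathcal W(F)$ is not a tree partition, the process ends with some face containing at least two subcubes. Let $\mathcal X$ consist of their roots. Then (a) holds by construction, and (b) holds because the face cannot be split. Finally, (c) holds because none of the subcubes is the whole face. ∎

The key step is to compare the roots with an auxiliary point. This point solves a barrier problem whose barrier parameter depends on the point itself.

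**Lemma 3.3.** *Let $F$ be a continuous uniform $P$-function with modulus $\alpha$ whose roots lie in $[0,R]^n$. If $\mathcal W(F)$ is not a tree partition, then $K\ge\kappa_p\alpha$.*

*Proof.* Take $J$, $b_i$ and $\mathcal X$ from Lemma 3.2, and put
$$X:=\max\{x_i\mid x\in\mathcal X,\ i\notin J\}\in(0,R].$$
Fix $0<\alpha'<\alpha$. Choose $\delta\in(0,X)$ so small that $\alpha'X^2/(4\delta)$ exceeds the maximum of $\|F\|_\infty$ on $[0,R]^n$. Let $B$ be the box with sides $[0,R]$ for $i\in J$ and $[0,X-\delta]$ for $i\notin J$. For $z\in B$, define
$$r(z):=\max\Big\{\frac X2,\ \max_{i\notin J}z_i\Big\},\qquad H_i(z):=\begin{cases}F_i(z)+b_ig(z_i),&i\in J,\\[4pt]F_i(z)+\dfrac{\alpha'r(z)^2}{X-z_i},&i\notin J.\end{cases}$$
Let $z$ be the point given by Proposition 2.2(b), and write $r=r(z)$ and $P=\alpha'r^2$.

For $i\notin J$, the equality $z_i=X-\delta$ would give $H_i(z)>0$, which contradicts the choice of $z$. Hence $z_i<X-\delta$, and
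$$F_i(z)\ge-\frac P{X-z_i},\quad\text{with equality if }z_i>0\qquad(i\notin J).\tag{3.2}$$

Next, some $x\in\mathcal X$ satisfies $\|x-z\|_\infty\ge r$. If $r=z_j$ for some $j\notin J$, take a root with $x_j=0$. Otherwise $z_i<X/2=r$ for all $i\notin J$, and we take a root attaining $X$. By (2.1), there is an index $i$ with
$$(x_i-z_i)(F_i(x)-F_i(z))\ge\alpha r^2>P.\tag{3.3}$$
We distinguish three cases.

(I) $i\in J$. Since $(x_i-z_i)H_i(z)\ge0$, the left side of (3.3) is at most $-b_i(x_i-z_i)(g(x_i)-g(z_i))\le0$. This is impossible.

(II) $i\notin J$ and $x_i>z_i$. Then $F_i(x)\le0$ by (2.2). By (3.2), the left side of (3.3) is at most $P(x_i-z_i)/(X-z_i)\le P$. This is also impossible.

(III) $i\notin J$ and $x_i<z_i$. Then equality holds in (3.2), and (3.3) becomes
$$-F_i(x)>P\Big(\frac1{X-z_i}+\frac1{z_i-x_i}\Big).$$

So case (III) holds. In particular $F_i(x)<0$, whence $x_i>0$ and $-F_i(x)=g(x_i)$. Put $a=x_i/X$ and $u=z_i/X$. Since $r\ge X\max\{u,\frac12\}$, we obtain
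$$\rho^pX^{p-1}>\alpha'\,\frac{\max\{u,\frac12\}^2}{a^p}\Big(\frac1{1-u}+\frac1{u-a}\Big).$$
The last factor decreases in $u$ on $(a,\frac{1+a}2)$. Thus, if $u<\frac12$, the inequality remains true with $u$ replaced by $\frac12$. In either case $K\ge\rho^pX^{p-1}>\alpha'\kappa_p$. Letting $\alpha'\uparrow\alpha$ completes the proof. ∎

No tree partition can be excluded, however small $K/\alpha$ may be.

**Lemma 3.4.** *Let $\alpha,R>0$ and let $W$ be a tree partition. There is a Lipschitz continuous $C^\infty$ uniform $P$-function $F$ with modulus $\alpha$ whose roots lie in $[0,R]^n$ and for which $\mathcal W(F)=W$.*

*Proof.* Starting from $\tau_0=R$, define $a_k\in(0,\tau_k)$ and $\tau_{k+1}$ by
$$a_k+\frac{g(a_k)}{2\alpha}=\tau_k,\qquad\tau_{k+1}=\frac{\tau_k-a_k}4.$$
Fix a decision tree with leaf set $W$. If the index $i$ is queried at depth $k$ on the path to $w$, put $T_i^w=\tau_k$, and put $x_i^w=\tau_k$ or $a_k$ according as $w_i=0$ or $1$. If $w_i=*$, put $T_i^w=x_i^w=0$.

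Suppose that the paths to $w$ and $w'$ separate at a node of depth $k$. Then $T^w$ and $T^{w'}$ agree at the indices queried up to and including that node, and their other components lie in $[0,\tau_{k+1}]$. Therefore
$$\|T^w-T^{w'}\|_\infty\le\tau_{k+1}\le\tfrac14\|x^w-x^{w'}\|_\infty.$$
By Lemma 2.6, there is a $C^\infty$ map $T$ with $T(x^w)=T^w$ that is $\frac12$-Lipschitz in the maximum norm. Let $F(x)=2\alpha(x-T(x))$. An index at which $|x_i-z_i|$ is largest verifies (2.1), and each $x^w$ is a root with pattern $w$. ∎

In particular, both bounds on the number of roots in Corollary 2.5 are attained. For the lower bound, split only the word whose subcube contains $0$ at each step. For the upper bound, take the complete tree.

### 3.2. Above the Threshold

We now realize an arbitrary partition with no loss in the constant. We construct the inverse of $F$ as a small perturbation of a map whose range is a union of segments, one for each word, meeting at a common point.

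**Lemma 3.5.** *Let $\alpha,R>0$ satisfy $K>\kappa_p\alpha$, and let $W$ be any subcube partition. There is a Lipschitz continuous $C^\infty$ uniform $P$-function $F$ with modulus $\alpha$ whose roots lie in $[0,R]^n$ and for which $\mathcal W(F)=W$.*

*Proof.* If $|W|=1$, take $F(x)=\alpha x$. Otherwise every word of $W$ has a fixed index.

*Step 1: parameters.* Scale a minimizer in (3.1) by $R$. Since $K>\kappa_p\alpha$, this gives numbers $0<a<u<R$ with $u\ge R/2$, and a number $\beta>\alpha$, such that
$$g(a)>\beta u^2\Big(\frac1{R-u}+\frac1{u-a}\Big).$$
For $0<\varepsilon<\min\{\frac12,\frac1\alpha\}$, put
$$d_0=R-u,\qquad d_1=u-a-\varepsilon g(a),\qquad L=\frac1{1-2\varepsilon}.$$
Choose $\varepsilon$ so small that
$$d_1>0,\qquad g(a)\ge\beta u^2\Big(\frac1{d_0}+\frac1{d_1}\Big),\qquad\frac\beta L(1-\varepsilon\alpha)^2\ge\alpha.\tag{3.4}$$
Set $c_0=\beta u^2/d_0$ and $c_1=g(a)-c_0$. Then
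$$0<d_k\le u,\qquad c_kd_k\ge\beta u^2\qquad(k=0,1).\tag{3.5}$$

*Step 2: cutoff functions.* Define
$$t_0(s)=\frac{s+c_0}{c_0},\qquad t_1(s)=-\frac{s+c_0}{c_1},\qquad m_w(y)=\min_{i:\,w_i\ne*}t_{w_i}(y_i)\quad(w\in W).$$
Note that $t_0(0)=t_1(-g(a))=1$, and that $t_0(s)$ and $t_1(s)$ are never both positive.

Let $\varphi_w$ be the convolution of $\min\{1,L[m_w-\varepsilon]_+\}$ with a mollifier. We take its support so small that translation by a vector in the support changes $m_w$ by at most $\varepsilon$. Then $\varphi_w$ is of class $C^\infty$, and
$$0\le\varphi_w(y)\le L[m_w(y)]_+,\qquad\varphi_w(y)=1\ \text{ if }m_w(y)\ge1,\tag{3.6}$$
$$\varphi_w(y)-\varphi_w(y')\le L\max_{i:\,w_i\ne*}\big[t_{w_i}(y_i)-t_{w_i}(y_i')\big]_+.\tag{3.7}$$
Inequality (3.7) holds before convolution, and it is preserved because its right side depends only on $y-y'$. Distinct words conflict, so (3.6) shows that at most one $\varphi_w$ is positive at any point.

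Let $v^w$ have $i$th component $d_0$, $-d_1$ or $-u$ according as $w_i=0$, $1$ or $*$. Then $\|v^w\|_\infty\le u$. Define
$$G(y):=u\mathbf 1+\sum_{w\in W}\varphi_w(y)v^w.$$

*Step 3: an inequality for $G$.* Write $\Delta y=y-y'$ and $\Delta G=G(y)-G(y')$, and put $\theta=\min\{d_0,d_1\}/u$. We claim that, if $\Delta G\ne0$, then some index $i$ satisfies
$$\Delta G_i\,\Delta y_i\ge\frac\beta L\|\Delta G\|_\infty^2\qquad\text{and}\qquad|\Delta G_i|\ge\theta\|\Delta G\|_\infty.\tag{3.8}$$
The claim is symmetric in $y$ and $y'$. There are two cases.

(I) All cutoff functions except one, say $\varphi_w$, vanish at both points. We may assume $s:=\varphi_w(y)-\varphi_w(y')>0$. Then $\Delta G=sv^w$ and $\|\Delta G\|_\infty\le us$. By (3.7), there is an index $i$ with $k:=w_i\ne*$ such that $\Delta y_i$ has the sign of $v_i^w$ and $|\Delta y_i|\ge c_ks/L$. Since $|\Delta G_i|=d_ks$, (3.8) follows from (3.5).

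(II) There are distinct words with $s:=\varphi_w(y)>0$ and $s':=\varphi_{w'}(y')>0$. Then $\|\Delta G\|_\infty\le u(s+s')$. Choose an index of conflict, where we may assume $w_i=0$ and $w_i'=1$. By (3.6),
$$\Delta G_i=d_0s+d_1s',\qquad\Delta y_i=c_0t_0(y_i)+c_1t_1(y_i')\ge\frac{c_0s+c_1s'}L.$$
The Cauchy–Schwarz inequality and (3.5) give
$$\Delta G_i\,\Delta y_i\ge\frac1L\Big(\sqrt{c_0d_0}\,s+\sqrt{c_1d_1}\,s'\Big)^2\ge\frac\beta Lu^2(s+s')^2.$$
Also $\Delta G_i\ge\theta u(s+s')$. This proves (3.8).

*Step 4: inversion.* Put $E(y)=G(y)+\varepsilon y$ and $\Delta x=E(y)-E(y')$. At the index in (3.8), $\Delta G_i$ and $\Delta y_i$ have the same sign. Hence $\|\Delta x\|_\infty\ge\theta\|\Delta G\|_\infty$, which is also true when $\Delta G=0$. It follows that
$$\varepsilon\|\Delta y\|_\infty\le(1+1/\theta)\|\Delta x\|_\infty.$$
So $E$ is injective and its Jacobian is everywhere nonsingular. It is also surjective: since $G$ is bounded, Brouwer's theorem gives a solution of $y=(x-G(y))/\varepsilon$ for every $x$. Thus $F:=E^{-1}$ is Lipschitz continuous and of class $C^\infty$.

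To verify (2.1), let $D=\|\Delta x\|_\infty>0$. Interchanging the two points if necessary, choose $j$ with $\Delta x_j=D$. If $\Delta y_j\ge\alpha D$, the index $j$ verifies (2.1). Otherwise $\Delta G_j>(1-\varepsilon\alpha)D$, and by (3.4) the index in (3.8) satisfies
$$\Delta x_i\,\Delta y_i\ge\Delta G_i\,\Delta y_i\ge\frac\beta L(1-\varepsilon\alpha)^2D^2\ge\alpha D^2.$$

*Step 5: the roots.* For $w\in W$, let $y_i^w=-g(a)$ if $w_i=1$, and $y_i^w=0$ otherwise. Then $m_w(y^w)=1$, so
$$x^w:=E(y^w)=u\mathbf 1+v^w+\varepsilon y^w.$$
The $i$th component of $x^w$ is $R$, $a$ or $0$ according as $w_i=0$, $1$ or $*$. Since $F(x^w)=y^w$, the vector $x^w$ is a root with pattern $w$, and it lies in $[0,R]^n$. ∎

### 3.3. The Threshold Theorem

Theorem 2.4 and Lemmas 3.3–3.5 together give our main result.

**Theorem 3.6.** *Fix $n\ge1$, $p\ge1$ and $\rho,\alpha,R>0$. Let $F$ range over the continuous uniform $P$-functions on $\mathbb R^n$ that have modulus $\alpha$ in the sense of (2.1) and whose roots lie in $[0,R]^n$.*

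(a) *If $\rho^pR^{p-1}<\kappa_p\alpha$, the sets $\mathcal W(F)$ are exactly the tree partitions of $\{0,1\}^n$.*

(b) *If $\rho^pR^{p-1}>\kappa_p\alpha$, the sets $\mathcal W(F)$ are exactly the subcube partitions of $\{0,1\}^n$.*

*Both statements remain true if $F$ is required to be Lipschitz continuous and of class $C^\infty$.*

**Corollary 3.7.** *Under the assumptions of Theorem 3.6(a), if $x^*\ne0$, then some component is positive at every root. For $n\ge3$, the constant $\kappa_p$ in this statement cannot be increased.*

*Proof.* The tree has more than one leaf, so its first index is fixed in every pattern. For sharpness, apply Theorem 3.6(b) to the partition $W_1$ of Example 2.1, with $n-3$ free indices appended. ∎

**Remark 3.1.** Every root satisfies $x_iF_i(x)\le0$ for all $i$. As in [13, Lemma 2.15], applying (2.1) to $x$ and $0$ gives $\|x\|_\infty\le\|F(0)\|_\infty/\alpha$. Hence, for each fixed continuous uniform $P$-function, $\mathcal W(F)$ is a tree partition for all sufficiently small $\rho$.

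**Remark 3.2.** The sharp constant cannot be found by comparing roots only with one another. Let $p=1$, and assign to the letters $0,1,*$ the values
$$(x_i,F_i)=(R,0),\quad(R/2,-\rho R/2),\quad(0,0).$$
For every subcube partition, the resulting finite data satisfy (2.1) as soon as $\rho\ge4\alpha$. Yet if $\rho<(3+2\sqrt2)\alpha$ and the partition is not a tree partition, Lemma 3.3 shows that these data have no continuous extension satisfying (2.1).

**Remark 3.3.** The exactness of $\kappa_p$ refers to the maximum norm in (2.1). A function with Euclidean modulus $\alpha$, as in [13], also satisfies (2.1), so Lemma 3.3 applies to it unchanged. For the functions of Lemma 3.5, we only know that the Euclidean modulus is at least $\alpha/n$. We do not decide the boundary case $K=\kappa_p\alpha$.

## 4. The Threshold for Strongly Monotone Functions

We finally consider strong monotonicity, the case $\xi=2$ of the assumption in [6]. Here the threshold depends on the dimension. The extremal problems combine Minty's parametrization of monotone maps [10] with Paley's quadratic residue matrices [11].

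**Theorem 4.1.** *Let $n\ge3$ and put*
$$\gamma_n:=\frac{4\sqrt n}{(\sqrt n-1)^2}.$$

(a) *Let $F$ be continuous and $\mu$-strongly monotone, with roots in $[0,R]^n$. If $\rho^pR^{p-1}<\gamma_n\mu$, then $\mathcal W(F)$ is a tree partition.*

(b) *Let $p=1$, let $n\equiv3\pmod4$ be prime, and let $\rho\ge\gamma_n\mu$. Then there is an affine $\mu$-strongly monotone function $F$ for which $\mathcal W(F)$ is not a tree partition.*

*Proof.* (a) Suppose that $\mathcal W(F)$ is not a tree partition, and take $J$, $b_i$ and $\mathcal X$ from Lemma 3.2. Put
$$s=\sqrt{1+K/\mu},\qquad\lambda=\mu(s-1).$$
By Proposition 2.2(a), there is a solution $z$ of the complementarity problem with components $F_i(z)+b_ig(z_i)$ for $i\in J$ and $F_i(z)+\lambda z_i$ for $i\notin J$.

Let $h=z_j$ be the largest component of $z$ outside $J$. If $h=0$, then $z$ solves NCP$(F^{b'})$ for every $b'$ in the face of Lemma 3.2(a), contrary to $|\mathcal X|\ge2$. Thus $h>0$.

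Choose $x\in\mathcal X$ with $x_j=0$, and set
$$d=x-z,\qquad\sigma_i=d_i(F_i(x)-F_i(z))-\mu d_i^2.$$
Strong monotonicity gives $\sum_i\sigma_i\ge0$. For $i\in J$, we have $\sigma_i\le0$, as in case (I) of Lemma 3.3. For $i\notin J$, complementarity gives $d_i(F_i(z)+\lambda z_i)\ge0$, so
$$\sigma_i\le d_i(F_i(x)+\lambda z_i)-\mu d_i^2.$$
If $x_i=0$, then $F_i(x)\ge0$ and $\sigma_i\le-\mu sz_i^2$. If $x_i>0$, then $0\le-F_i(x)\le Kx_i$, so $F_i(x)=-\mu(t-1)x_i$ for some $t\in[1,s^2]$. In this case
$$\sigma_i\le\mu\big((s-t)z_id_i-td_i^2\big)\le\mu\frac{(s-t)^2}{4t}z_i^2\le\mu\frac{(s-1)^2}4h^2.$$
The last inequality holds because $(s-t)^2/t$ is convex in $t$ and equals $(s-1)^2$ at both endpoints.

Summing, and using $\sigma_j\le-\mu sh^2$, we get $(n-1)(s-1)^2\ge4s$. This is equivalent to $n(s-1)^2\ge(s+1)^2$. Hence
$$s\ge\frac{\sqrt n+1}{\sqrt n-1},\qquad\frac K\mu=s^2-1\ge\gamma_n,$$
a contradiction.

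(b) For $p=1$, multiplying $F$ and $\rho$ by the same positive number preserves the roots and their patterns. It therefore suffices to treat $\mu=1$ and $\rho=\gamma_n$. Then $\rho=s^2-1$, where $s=(\sqrt n+1)/(\sqrt n-1)$.

Let $S_{ij}$ be the Legendre symbol of $i-j$ modulo $n$. The matrix $S$ has zero diagonal and entries $\pm1$ elsewhere. By [11],
$$S^T=-S,\qquad SS^T=nI-\mathbf 1\mathbf 1^T.$$
For $\zeta\in\mathbb R^n$, put
$$\eta=\mathbf 1-\frac{S\zeta}{\sqrt n},\qquad x=\frac{\zeta+\eta}{2s},\qquad F(x)=x+\frac{\zeta-\eta}2.$$
Since $S$ is skew-symmetric, $\zeta\mapsto x$ is an affine bijection. So $F$ is a well-defined affine function. The matrix $S/\sqrt n$ has spectral norm one, and hence the differences between any two points satisfy
$$\Delta x^T(\Delta F-\Delta x)=\frac{\|\Delta\zeta\|^2-\|\Delta\eta\|^2}{4s}\ge0.$$
Thus $F$ is $1$-strongly monotone.

For $j\in\mathcal J$, take $\zeta=\frac{\sqrt n}{n-1}S^Te_j$. Then $\eta=\frac n{n-1}(\mathbf 1-e_j)$, so $x_j=F_j(x)=0$. For $i\ne j$, we have $\eta_i>0$ and $\zeta_i=\pm\eta_i/\sqrt n$. Consequently $x_i>0$, and
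$$\frac{F_i(x)}{x_i}=1+s\,\frac{\zeta_i-\eta_i}{\zeta_i+\eta_i}\in\{0,\ 1-s^2\}=\{0,-\rho\}.$$
So $x$ is a root whose only zero component is the $j$th. There are therefore several roots, and every index is free in some pattern. Hence $\mathcal W(F)$ is not a tree partition. ∎

**Corollary 4.2.** *Let $p=1$. Let $\gamma_n^*$ be the largest constant such that $\rho<\gamma_n^*\mu$ forces $\mathcal W(F)$ to be a tree partition for every continuous $\mu$-strongly monotone $F$ on $\mathbb R^n$. Then $\gamma_n^*=\gamma_n$ for every prime $n\equiv3\pmod4$, and $\gamma_n^*=(4+o(1))/\sqrt n$ as $n\to\infty$.*

*Proof.* Let $n'$ be the largest prime with $n'\le n$ and $n'\equiv3\pmod4$. Extend the example of Theorem 4.1(b) from dimension $n'$ to dimension $n$ by setting $F_i(x)=\mu x_i$ for $i>n'$. The new indices are free in every pattern, so $\gamma_n\le\gamma_n^*\le\gamma_{n'}$. The prime number theorem for arithmetic progressions gives $n'/n\to1$. ∎
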